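# A ONE-PASS PROOF OF THE TIME BOUNDS FOR OPTIMAL-RATIO REGION DETECTION WITH A NON-NEGATIVE OPTIMUM

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the *optimal-ratio region detection (ORD)* problems on a $d$-D grid of $n$ voxels ($d\ge3$ fixed), in which the net-cost of a region is divided by a non-negative concave function of its size. Wu obtained an $O(n^3\log n)$ time bound for regions between two coupled heightfield surfaces, and an $O(n^2\log n)$ bound for regions under one surface, by probing an unknown convex hull. We derive both bounds from a single loop. It visits the possible sizes in non-increasing order of the denominator and computes one minimum cut for each. Its correctness follows from two inequalities.

We assume that some feasible region has a non-negative net-cost, or that the denominator is affine and positive on the sizes $1,\dots,n$. Wu's statements omit such a condition, but the proof uses one. We show that it cannot be dropped unless P = NP: with negative net-costs and a denominator given in the input, the problem is NP-hard for two surfaces in 3-D and for one surface in 4-D.

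**Keywords:** Fractional programming; concave normalization; minimum cut; optimal-ratio region detection; algorithms

## 1. Introduction

We study the problem of selecting a smoothly bounded region of a voxel grid whose cost is as large as possible relative to its size. Wu [14] introduced the problem as a model for segmenting layered tissues in medical images. Our aim is a shorter proof of the main theorem of that paper.

Fix $d\ge3$. Let $\Gamma=[1..N]^d$ with $N\ge2$, and put $n=N^d$ and $\mathcal D=[1..N]^{d-1}$. The voxel at height $z$ over $\mathbf x\in\mathcal D$ is written $\mathbf x_z$. It carries a real *on-surface cost* $b(\mathbf x_z)$ and a real *in-region cost* $c(\mathbf x_z)$, of arbitrary signs. Given integers $\Delta_1,\dots,\Delta_{d-1}\ge0$, a *heightfield surface* is a function $S:\mathcal D\to[1..N]$ with $|S(\mathbf x)-S(\mathbf y)|\le\Delta_p$ whenever $\mathbf x$ and $\mathbf y$ are grid neighbors in the $p$-th dimension. There are two classes of feasible regions.

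* A *coupled-surfaces-bounded region* is a set $\{\mathbf x_z\mid S_1(\mathbf x)\le z\le S_2(\mathbf x)\}$, where $S_1,S_2$ are heightfield surfaces with $\delta^l\le S_2-S_1\le\delta^u$. The given integers $\delta^l,\delta^u$ satisfy $0\le\delta^l\le\min\{\delta^u,N-1\}$, so that such regions exist.
* A *smooth lower-half region* is a set $\{\mathbf x_z\mid 1\le z\le S(\mathbf x)\}$, where $S$ is a heightfield surface.

The *net-cost* $\beta(R)$ is the sum of $b$ over each bounding surface of $R$, plus the sum of $c$ over $R$. We are also given the values of a concave function $g:[0..n]\to\mathbb R_{\ge0}$ that is not identically zero. The **ORD problem** asks for a feasible region maximizing
$$\alpha(R)=\frac{\beta(R)}{g(|R|)}.$$
By concavity, the denominator can vanish only for $R=\Gamma$. In that case we read $\alpha(\Gamma)$ as $+\infty$, $0$ or $-\infty$, according to the sign of $\beta(\Gamma)$. Running times count arithmetic operations and comparisons.

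Our algorithms work under the following condition.

> **(C)** Some feasible region has $\beta(R)\ge0$, or $g$ is affine with $g(n)>0$.

The theorems of [14] are stated without (C). However, the proof of Lemma 1 there places the curve $y=\alpha^*g(x)$ below its tangent, where $\alpha^*$ is the optimal ratio. This step needs $\alpha^*\ge0$ or an affine $g$. Section 3 shows that the unrestricted statements would imply P = NP. Condition (C) always holds for $g(k)=k$. It also holds for lower-half regions when the costs are shifted to make $\beta(\Gamma)=0$, as is suggested in [14].

A natural approach is Dinkelbach's iteration [2]: given the best ratio $\lambda$ found so far, maximize $\beta(R)-\lambda g(|R|)$. The obstacle is that $g(|R|)$ is not a sum over voxels. Replacing $g$ by a supporting line removes the obstacle, but the iteration may then stop at a local optimum. We show that it is enough to use each of the $n$ supporting lines *once*, provided that larger values of $g$ come first.

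Under (C), this gives the $O(n^3\log n)$ bound for coupled surfaces with $n+1$ minimum cuts (Theorem 1). One loop invariant replaces the convex hull, the hand probing procedure and the characterization of tangents (Lemmas 1–5 of [14]). The only result cited in the proof is a maximum flow algorithm. The same loop gives the $O(n^2\log n)$ bound for lower-half regions under (C) (Theorem 2). Its parameters form two sorted sequences, so we need neither the algorithm of Gusfield and Martel [5] nor the separate treatment of $g(k)=k$ in Section 3 of [14].

Earlier work supplies several of our ingredients. The convex hull method of [14] goes back to Asano *et al.* [1], and it already locates the optimum by a supporting line of $\alpha^*g$. Linearizing inside a Dinkelbach step is the idea behind the local method RatioDCA of Hein and Setzer [6]. For the denominator $|R|$, it is classical that Dinkelbach's iteration takes $O(n)$ steps because the sizes decrease [13, 3]; see [7] for a recent account. That fact suggested our visiting order. Kawase and Miyauchi [10] treat densest subgraphs with a non-decreasing concave denominator. One of their algorithms also loops over all sizes, but it solves and rounds a size-constrained linear program for each. Our cut network is the standard threshold construction of Hochbaum and Naor [8], combined with Picard's reduction [12]. Versions of it for surfaces appear in [15, 11, 14]. The contributions of this paper are the visiting order with its invariant, which we have not found elsewhere, and the hardness result.

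## 2. Our Algorithms for the ORD Problems

For a real $\theta$, let $R(\theta)$ denote any feasible region maximizing the *parametric net-cost* $\beta(R)-\theta|R|$. We first reduce the ORD problems to $n+1$ computations of $R(\theta)$, and then carry these out for each class of regions.

### 2.1. The sweep over the sizes

For $k\in[1..n]$, put $\gamma_k=g(k)-g(k-1)$. Concavity means that $\gamma_1\ge\dots\ge\gamma_n$. Hence
$$\lambda g(j)\le\lambda g(k)+\lambda\gamma_k(j-k)\qquad(1\le j,k\le n)\tag{1}$$
for every $\lambda\ge0$. If $g$ is affine, then (1) is an equality for every real $\lambda$.

**PROCEDURE Sweep**

**Step 0:** If $\Gamma$ is feasible and $\alpha(\Gamma)=+\infty$, return $\Gamma$. Otherwise, set $R^*=R(0)$ and $\lambda=\alpha(R^*)$.

**Step 1:** Visit each $k\in[1..n]$ once, in non-increasing order of $g(k)$, taking the smaller $k$ first in a tie. At $k$, compute $R=R(\lambda\gamma_k)$. If $\alpha(R)>\lambda$, set $R^*=R$ and $\lambda=\alpha(R)$.

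**Step 2:** Return $R^*$.

**Lemma 1.** *Under (C), Procedure Sweep returns an optimal-ratio region.*

*Proof.* We may assume that Step 0 does not return, so a region with denominator zero has $\beta\le0$. Since $R(0)$ maximizes $\beta$, condition (C) makes $\lambda$ finite. It also makes $\lambda$ non-negative, unless $g$ is affine with $g(n)>0$. As $\lambda$ never decreases, (1) holds throughout.

Call $e(Q)=\beta(Q)-\lambda g(|Q|)$ the *excess* of a feasible region $Q$. Excesses never increase, and a region with positive excess has a positive denominator. We prove the following invariant:

> *Once $k$ has been visited, no feasible region of size $k$ has positive excess.*

Suppose that $|Q|=k$ and $e(Q)>0$ when the visit to $k$ begins. Let $\theta=\lambda\gamma_k$ and $R=R(\theta)$. By (1) and the choice of $R$,
$$e(R)\ \ge\ \beta(R)-\theta|R|+\theta k-\lambda g(k)\ \ge\ \beta(Q)-\lambda g(k)\ =\ e(Q)\ >\ 0 .$$
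By the invariant for the earlier visits, the size $|R|$ was not visited before $k$. Thus $0<g(|R|)\le g(k)$, and
$$\alpha(R)-\lambda=\frac{e(R)}{g(|R|)}\ \ge\ \frac{e(Q)}{g(k)}=\alpha(Q)-\lambda .$$
The visit therefore raises $\lambda$ to at least $\alpha(Q)$, which proves the invariant.

At the end, $\alpha(Q)\le\lambda=\alpha(R^*)$ for every feasible $Q$ with a positive denominator. If the denominator of $Q$ is zero, then $g(n)=0$, and so $\alpha(Q)\le0\le\lambda$. ∎

### 2.2. Computing an optimal-ratio coupled-surfaces-bounded region

To compute $R(\theta)$, put $C_{\mathbf x}(z)=\sum_{r=1}^{z}[c(\mathbf x_r)-\theta]$. The region between $S_1$ and $S_2$ has parametric net-cost
$$\sum_{\mathbf x\in\mathcal D}\big[b(\mathbf x_{S_1(\mathbf x)})-C_{\mathbf x}(S_1(\mathbf x)-1)\big]+\sum_{\mathbf x\in\mathcal D}\big[b(\mathbf x_{S_2(\mathbf x)})+C_{\mathbf x}(S_2(\mathbf x))\big].\tag{2}$$
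List the $2n/N$ unknown heights $S_1(\mathbf x),S_2(\mathbf x)$ as variables $h_i\in[1..N]$. Then (2) has the form $\sum_i f_i(h_i)$. The smoothness and separation requirements are $O(n/N)$ constraints of the form
$$h_j\ge h_i-a,\qquad a\in\mathbb Z.\tag{3}$$
We include among them the trivial constraint $h_i\ge h_i-1$ for every $i$.

Build a network $G(\theta)$ with a source $s$, a sink $t$, and an inner vertex $v(i,z)$ for each $i$ and each $z\in[2..N]$. Let $v(i,z)$ mean $s$ when $z\le1$, and $t$ when $z>N$. There are two kinds of edges.

* Each constraint (3) and each $z\in[1..N]$ give an edge $v(i,z)\to v(j,z-a)$ of infinite capacity.
* Each inner vertex $v=v(i,z)$ has weight $w(v)=f_i(z)-f_i(z-1)$. It gets an edge $s\to v$ of capacity $\max\{w(v),0\}$ and an edge $v\to t$ of capacity $\max\{-w(v),0\}$.

Loops and edges entering $s$ contribute to no cut and may be discarded.

**Lemma 2.** *For any real $\theta$, a minimum $s$-$t$ cut of $G(\theta)$ yields a region $R(\theta)$, and it can be found in $O(n^2\log n)$ time.*

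*Proof.* Because of the edges of the trivial constraints, the source side of any finite cut is $X_h=\{v(i,z)\mid z\le h_i\}$ for a unique vector $h$ with entries in $[1..N]$. For any vector $h$ with such entries and any integer $z$, we have $v(i,z)\in X_h$ if and only if $z\le h_i$. So no edge of a constraint (3) leaves $X_h$ if and only if $z-a\le h_j$ for all $z\in[1..h_i]$, that is, if and only if (3) holds. Hence the finite cuts correspond exactly to the feasible regions.

With $v$ ranging over inner vertices, the capacity of a finite cut is
$$\sum_v\max\{w(v),0\}-\sum_{v\in X_h}w(v)=\sum_v\max\{w(v),0\}+\sum_if_i(1)-\sum_if_i(h_i).$$
Only the last sum depends on $h$, so a minimum cut maximizes (2). The algorithm of Goldberg and Tarjan [4] finds a minimum cut in a network with $\nu$ vertices and $\mu$ edges in $O(\nu\mu\log\nu)$ time. Here $\nu,\mu=O(n)$. ∎

Procedure Sweep sorts $n$ numbers, applies Lemma 2 at most $n+1$ times, and evaluates each resulting region in $O(n)$ time. Together with Lemma 1, this proves the main theorem.

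**Theorem 1.** *For a $d$-D grid of $n$ voxels and a non-negative concave function $g$, if (C) holds, then a coupled-surfaces-bounded region maximizing $\beta(R)/g(|R|)$ can be found in $O(n^3\log n)$ time.*

**Corollary 1.** *This bound holds for $g(k)=k$ with arbitrary costs, and for $g(k)=\sqrt{k(n-k)}$ whenever some feasible region has a non-negative net-cost.*

The sign of $\beta(R(0))$ tells whether the first alternative of (C) holds, so the condition need not be known in advance.

### 2.3. Computing an optimal-ratio smooth lower-half region

For a single surface, keep only the second sum in (2) and omit the separation constraints. Lemma 2 holds with the same proof. The inner vertex for the voxel $\mathbf x_z$ now has weight
$$b(\mathbf x_z)-b(\mathbf x_{z-1})+c(\mathbf x_z)-\theta .$$
Every constraint has $a\ge0$, so the infinite edges that are not discarded join inner vertices. Thus the capacities at $s$ are non-increasing in $\theta$, those at $t$ are non-decreasing, and all others are constant.

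We use the basic parametric algorithm of Gallo, Grigoriadis and Tarjan [3]. Suppose that the source capacities of a network are non-decreasing in a parameter, its sink capacities are non-increasing, and its other capacities are constant. Their algorithm finds minimum cuts for $\ell$ parameter values, supplied on-line in non-decreasing order, in $O((\nu+\ell)\mu\log\nu)$ total time. It applies to $G(\theta)$ along any monotone sequence. For a non-increasing sequence, take $-\theta$ as the parameter. For a non-decreasing one, reverse all edges and exchange $s$ and $t$.

If $g$ is affine, then $\gamma_k$ is constant, and the parameters $\lambda\gamma_k$ in Step 1 form one monotone sequence. Otherwise, (C) gives $\lambda\ge0$. Let $p$ be the number of positive slopes $\gamma_k$, and recall that $\lambda$ never decreases.

* The sizes $k\le p$ are visited in the order $p,p-1,\dots,1$. Along this order $\gamma_k$ is positive and non-decreasing, so $\lambda\gamma_k$ is non-decreasing.
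* The sizes $k>p$ are visited in the order $p+1,\dots,n$. Along this order $\gamma_k$ is non-positive and non-increasing, so $\lambda\gamma_k$ is non-increasing.

Two interleaved runs of the parametric algorithm, on separate copies of the network, therefore supply all the cuts of Step 1. The remaining work is one cut in Step 0, the sorting, and $O(n)$ time per visit. We obtain the following theorem.

**Theorem 2.** *For a $d$-D grid of $n$ voxels and a non-negative concave function $g$, if (C) holds, then a smooth lower-half region maximizing $\beta(R)/g(|R|)$ can be found in $O(n^2\log n)$ time.*

## 3. Hardness of the ORD Problems with Negative Net-costs

This section is not used in the proofs above. It shows why (C) cannot be deleted from Theorems 1 and 2.

We reduce from the NP-complete problem of deciding whether a graph $H=(V,E)$ has a clique on $q$ vertices [9]. We may assume that $4\le q\le|V|$ and $\binom q2\le|E|$. Let $N=22+2|V|+2|E|$. Name the edges by distinct even numbers $x\in[1..N]$, and the vertices by distinct even numbers $y\in[1..N]$. Let $\chi(x,y)=1$ if $y$ is an endpoint of the edge $x$, and let $\chi(x,y)=0$ for all other pairs in $[1..N]^2$.

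A *selection* gives a sign $\sigma_x=\pm1$ to each edge and a sign $\tau_y=\pm1$ to each vertex, with $+1$ meaning "selected". For all other indices, $\sigma_x=0$ and $\tau_y=0$. The selection is *closed* if both endpoints of every selected edge are selected. Define
$$A(x,y)=4+3\sigma_x+\chi(x,y)\in[1..8],\qquad B(x,y)=4+3\tau_y\in[1..7].$$
Since $A=4$ for odd $x$ and $B=4$ for odd $y$, both functions change by at most $4$ between grid neighbors. We always have $B-A\le6$. Moreover, $A-B\le6$ holds everywhere if and only if the selection is closed. Take $\Delta_1=\Delta_2=4$, and associate surfaces with each selection as follows.

* **(a) Two surfaces, $d=3$.** Let $S_1=A$ and $S_2=B+14$, with $\delta^l=8$ and $\delta^u=N$.
* **(b) One surface, $d=4$.** Let $S(x,y,1)=A(x,y)$, $S(x,y,2)=B(x,y)$, and $S(x,y,u)=4$ for $u\ge3$, with $\Delta_3=6$.

In both cases, the surfaces bound a feasible region exactly when the selection is closed.

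Call a voxel *allowed* if it lies on a surface of some selection. We claim that a feasible region whose surfaces use only allowed voxels comes from a selection. In case (a), the gap $\delta^l=8$ forces $S_1$ into $[1..8]$ and $S_2$ into $[15..21]$. So in both cases, for an edge $x$, the height in the position of $A(x,y)$ is $4+\chi(x,y)\pm3$. A change of sign between $y$ and $y+1$ would be a jump of at least $5$, so the sign depends on $x$ alone. In the same way, for a vertex $y$, the sign in the position of $B(x,y)$ depends on $y$ alone. Every other height has only one allowed value, and the claim follows.

A selection of $m_V$ vertices and $m_E$ edges encloses $K_0+6N(m_V\mp m_E)$ voxels, where $K_0$ is the number for the empty selection. Here and below, the upper sign refers to (a) and the lower sign to (b). Let $K\in[1..n]$ be this number for $m_V=q$ and $m_E=\binom q2$, and put
$$g(k)=n-|k-K|.$$
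This function is concave and non-negative on $[0..n]$, and positive on $[1..n]$.

Set $c=0$ and, initially, $b=-qN$ on every voxel. These costs give every feasible region the same net-cost $-L$, where $L=2qn$ in (a) and $L=qn$ in (b). Now lower $b$ by $q+1$ on each voxel that is not allowed. For each vertex $y$, also lower $b$ by $1$ on the voxel representing $B(1,y)=7$, which is $(1,y,21)$ in (a) and $(1,y,2,7)$ in (b). The region of a closed selection then has net-cost $-(L+m_V)$. Every other feasible region has net-cost less than $-(L+q)$.

Consider the threshold $-(L+q)/n$. A feasible region with $|R|\ne K$ falls below it, because $L>q(n-1)$ gives
$$\alpha(R)\le-\frac{L}{n-1}<-\frac{L+q}{n}.$$
Hence the optimum is at least the threshold if and only if some closed selection satisfies
$$m_V\le q\qquad\text{and}\qquad m_E\mp m_V=\tbinom q2\mp q.\tag{4}$$
A $q$-clique gives such a selection. Conversely, a closed selection has $m_E\le\binom{m_V}2$. Since $q\ge4$, we have $\binom m2\mp m<\binom q2\mp q$ for $0\le m<q$. So (4) forces $m_V=q$ and $m_E=\binom q2$, and the selection is a $q$-clique. The construction takes polynomial time, which proves the following theorem.

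**Theorem 3.** *If $g$ is part of the input and (C) is not assumed, then the ORD problem is NP-hard for coupled-surfaces-bounded regions with $d=3$, and for smooth lower-half regions with $d=4$. This holds even when all costs and values of $g$ are polynomially bounded integers.*

## 4. Conclusion

Under (C), one linearized Dinkelbach step per size, taken in non-increasing order of the denominator, solves both ORD problems within the time bounds of [14]. The argument of Lemma 1 uses no geometry, only the ability to maximize the parametric net-cost. Without (C), the general statements cannot hold unless P = NP.

Our results do not settle the case of all-negative net-costs for a single surface in 3-D, or for the particular function $g(k)=\sqrt{k(n-k)}$. Wu's question of a faster algorithm for coupled surfaces is also not addressed here.
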